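# Teleconnections Leave a Trail: Tobler's Law for Stable Linear and Polynomial-Cascade Stencils

Claude

*Autonomous unpublished manuscript*

**Key Points:**

- In a stable, homogeneous linear or polynomial-cascade stencil, a strong distant correlation forces correlation near most of the straight line between its ends.
- The bounds allow hidden variables and do not depend on the coefficients, the noise law, or the distance.
- The conclusion can fail without spatial stationarity, without temporal stationarity, or under unrestricted nonlinear feedback.

## Abstract

Causal stencils describe gridded space-time systems by one local rule, and teleconnections are often attributed to chains of such local interactions. We ask whether a stencil can correlate two distant cells while the cells between them show nothing, for example by carrying a signal in unobserved variables. We study stationary solutions of stable, translation-invariant stencils on an infinite grid, with $V$ variables per cell and i.i.d. noise. The stencils are linear or, more generally, polynomial cascades of degree $q$, in which no feedback passes through a nonlinearity and the noise has all moments. We prove that an autocorrelation at any space-time offset is at most a constant times the mean absolute autocorrelation along the first half of the segment to that offset. We also prove that any correlation of size at least $\eta$ forces correlations of size at least $c$, within $w$ cells, along 99% of the whole segment. Here $c$ and $w$ depend only on $\eta$, $V$, $q$, and the dimension. Both results draw on tame geometry, which shows that the correlation along every ray is a sum of boundedly many waves with uniformly analytic amplitudes. Our constants are not explicit, and we show that they must deteriorate as $V$ grows.

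## Plain Language Summary

Weather in one place can be strongly related to weather far away. If each place only affects its neighbors, the influence must cross the places in between, but it might cross them unseen. We study a large class of models in which the same stable rule acts everywhere and at all times. In these models a strong distant relationship always leaves a trail, the trail is straight, and it does not fade as the distance grows. Unmeasured quantities can make it faint, but a fixed number of them cannot erase it.

## 1 Introduction

Causal Space-Time Stencil Learning (CaStLe) recovers a local causal rule from gridded data (Nichol et al., 2025). It assumes temporal and spatial locality (T1, S1) and temporal and spatial causal stationarity (T2, S2). Its authors connect these assumptions to Tobler's First Law of Geography, by which nearby things are more related than distant ones (Tobler, 1970). They also regard teleconnections as the accumulated result of local interactions, many of them unobserved.

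These two ideas pull in opposite directions, since a teleconnection is an exception to Tobler's law. This raises a question that we have not seen asked: *can a stencil produce a teleconnection that skips the cells in between?*

Locality alone does not settle it. A signal may enter a hidden variable, travel one cell per time step, and reappear far away. It may also be masked by noise that cancels at the destination. Both mechanisms work when the rule may vary in space or time (Section 4.2). We show that, for the stencils defined in Section 2.2, neither works once the rule is the same everywhere.

The difficulty is uniformity. For one fixed stable stencil, correlations decay exponentially and there are no very distant teleconnections. They appear as the coefficients approach instability, where waves can resonate, merge, and cancel. An answer must therefore hold for all coefficients at once.

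Section 2 gives background and scope, and Section 3 states the results. Section 4 tests their hypotheses on examples, and Sections 5 and 6 discuss limitations and implications. The proofs are in the appendices.

### Contributions

For stable linear and polynomial-cascade stencils we prove an averaged form of Tobler's law (Theorem 1). Our main result shows that a teleconnection is visible along nearly all of the line joining its ends, and along the continuation of that line (Theorem 2). It follows from a decomposition of the correlation into boundedly many waves (Theorem 3).

## 2 Background: Related Work and Formal Mathematical Scope

### 2.1 Related Work

Atmospheric teleconnections are commonly identified from one-point correlation maps (Wallace & Gutzler, 1981) and interpreted as wave trains that follow rays (Hoskins & Karoly, 1981). Ray theory gives approximations for a specified medium. It does not give inequalities that hold across all media of a given complexity. Stencils with several variables per cell were studied by Nichol et al. (2026).

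For a time series with rational spectrum, the correlation is a bounded-length sum of damped oscillations. A result like Theorem 2 then follows from the Turán–Nazarov inequality (Nazarov, 1993). On a grid, the correlation along a line is generally not such a sum.

The closest work in several dimensions is the stationary set method of Basu et al. (2021), which bounds oscillatory integrals from above with constants depending only on complexity. Theorem 1 adapts their monotonicity argument to lattice correlations. It also uses a lattice version of an averaging argument in their Section 1.1, which they credit to Wright, Stein, and Hua. Those arguments control an average that includes the neighborhood of the origin, so they do not exclude a long gap in the trail. Cluckers and Miller (2013) and Cluckers et al. (2018) study the decay and asymptotics of similar integrals. Remez inequalities for functions with prescribed derivative bounds (e.g., Rainer, 2026) do not apply directly, because our functions can oscillate faster as the distance grows.

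To our knowledge, the uniform lower bound in Theorem 2 is new, even for linear stencils on a planar grid. Lemma 2 belongs to a known line of work on uniform analytic continuation (Roytwarf & Yomdin, 1997; Binyamini & Novikov, 2019). We prove the version that we need.

### 2.2 Stencil Cascades

Each cell $u\in\mathbb Z^d$ holds a vector $X_t(u)\in\mathbb R^V$, whose coordinates are divided into ordered layers $X^1,X^2,\dots$. With $\mathcal N=\{-1,0,1\}^d$ the Moore neighborhood, the layers evolve by

$$
X^j_t(u)=\sum_{v\in\mathcal N}A^j_v\,X^j_{t-1}(u+v)+P^j\big(X^i_{t-1}(u+v): i<j,\ v\in\mathcal N\big)+\varepsilon^j_t(u). \tag{1}
$$

This rule satisfies T1, T2, S1, and S2. We call it a *cascade* of size $V$ and degree $q\ge1$ if the following also hold.

**C1) Polynomial forcing:** each $P^j$ is a polynomial map of degree at most $q$.

**C2) Stability:** for every $j$ and every $k\in\mathbb R^d$, the matrix $\hat A^j(k)=\sum_v A^j_ve^{iv\cdot k}$ has spectral radius less than 1.

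**C3) Noise:** the vectors $\varepsilon_t(u)$ are i.i.d. over $(u,t)$ and have all moments. If $q=1$, finite variance suffices. Their coordinates may be dependent.

We always consider the stationary solution, which is constructed in Appendix A. A single layer gives every stable linear stencil, with arbitrary feedback among the $V$ variables. Several layers allow nonlinear transport, such as an aerosol advected by a wind field that follows its own linear stencil, provided that C2 holds.

## 3 Results: The Trail Between Distant Cells

### 3.1 Notation

Let $n=d+1$, write $x=(u,t)\in\mathbb Z^n$, and let $\|\cdot\|$ be the maximum norm. Let $Y$ and $Z$ be coordinates of $X$ with nonzero variance, possibly the same one. All other coordinates may be hidden. Define

$$
\rho(x)=\operatorname{Corr}\big(Y(x),Z(0)\big).
$$

This covers simultaneous and lagged correlations. For linear stencils with independent noise coordinates it also covers normalized causal impulse responses, by adding a copy of a noise coordinate to the state as $Z$.

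For $\xi\in\mathbb R^n$ and $w\ge 1$, the strongest correlation near $\xi$ is

$$
\rho_w(\xi)=\max\{|\rho(y)| : y\in\mathbb Z^n,\ \|y-\xi\|\le w\}.
$$

The *bridge* $\mathcal B(x)$ is the set of lattice points within distance 1 of the segment from $0$ to $x/2$. Its cardinality is of order $\|x\|$.

### 3.2 Theoretical Properties

**Theorem 1 (Tobler's law on average):** *There is a constant $C$, depending only on $d,V,q$, such that every cascade with $Y=Z$ satisfies, for all $x\neq0$,*

$$
|\rho(x)|\le \frac{C}{\|x\|}\sum_{y\in\mathcal B(x)}|\rho(y)|.
$$

Thus distant things are at most a fixed multiple more related than nearer things in the same direction. This still permits a trail that occupies a small part of the segment and then disappears. The next theorem excludes that, and it also applies to cross-correlations.

**Theorem 2 (The trail):** *Let $b\ge1$ and $0<\delta<1$. There are constants $C\geq1$ and $\beta>0$, depending only on $d,V,q,b,\delta$, with the following property. For every cascade, every $x\ne0$, every $w\ge1$, and every measurable $E\subset[0,b]$ of measure at least $\delta$,*

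$$
|\rho(x)|\le C\Big(\sup_{s\in E}\rho_w(sx)+\frac1w\Big)^{\beta}.
$$

**Corollary:** *For each $\eta\in(0,1]$ there are $c>0$ and $w\geq1$, depending only on $\eta,d,V,q,b,\delta$, with the following property. If a cascade has $|\rho(x)|\ge\eta$ and $x\neq0$, then $\rho_w(sx)>c$ for all $s\in[0,b]$ outside a set of measure less than $\delta$.*

*Proof.* Take $c=(\eta/C)^{1/\beta}/3$ and $w=1/c$. If $\rho_w(sx)\le c$ on a set of measure at least $\delta$, then Theorem 2 gives $|\rho(x)|\le C(2c)^\beta<\eta$. □

With $b=1$ and $\delta=0.01$, the trail covers 99% of the segment, with a strength and width that do not depend on its length. With $b=2$, it continues as far again beyond the endpoint.

### 3.3 Wave Trains

To follow $\rho$ along a ray we interpolate it. Put $\Lambda(t)=(\sin\pi t/\pi t)^2$ and

$$
R(\xi)=\sum_{y\in\mathbb Z^n}\rho(y)\prod_{i=1}^n\Lambda(\xi_i-y_i).
$$

The weights are nonnegative and sum to one, and $R=\rho$ on $\mathbb Z^n$.

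**Theorem 3 (Wave trains):** *There are $M$, $B$, and $\alpha\in(0,\pi/6)$, depending only on $d,V,q$, such that for every cascade and every $x\ne0$,*

$$
R(sx)=\sum_{j=1}^M e^{i\theta_js}\,h_j(s)\qquad(s>0). \tag{2}
$$

*Here the $\theta_j$ are real, and each $h_j$ is holomorphic with $|h_j|\le B$ in the sector $|\arg s|<\alpha$.*

The frequencies $\theta_j$ may be arbitrarily large or arbitrarily close together. The amplitudes, however, vary only on the scale of the whole distance, and analyticity prevents them from switching off and on again. Appendices A and B prove Theorem 3, Appendix C deduces Theorem 2, and Appendix D proves Theorem 1.

## 4 Validation: Sharpness and Assumption Violations

Throughout this section $d=2$, the noise coordinates are independent standard Gaussians, and $Y=Z$ is the first coordinate. We write $e_1=(1,0)$ and $e=(e_1,1)\in\mathbb Z^3$. The integer $L\geq3$ is the length of the teleconnection, and $0<\gamma<1$.

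### 4.1 What Stencils Can Do

**Teleconnections exist with one variable.** By the Fejér–Riesz theorem, there is a real stencil with parents W, C, and E whose symbol satisfies

$$
|\hat A(k)|^2=\gamma^2\Big(1-\tfrac14\big(\cos k_1-\cos\tfrac{\pi}{L}\big)^2\Big).
$$

Its equal-time spectral density is proportional to $1/(1-|\hat A|^2)$, which concentrates at $k_1=\pm\pi/L$ as $\gamma\uparrow1$. Hence $\rho(je_1,0)\to\cos(\pi j/L)$. Cells $L$ apart become perfectly anticorrelated, with a node halfway between them.

So the literal form of Tobler's law is false, and the Corollary needs its exceptional set. Different rows are independent, so no other route can replace the straight line.

**The constants must depend on $V$.** For an orthogonal $V\times V$ matrix $O$, let

$$
X_t(u)=\gamma^{1/L}\,O\,X_{t-1}(u-e_1)+\varepsilon_t(u).
$$

Then $\rho(ke)=\gamma^{k/L}(O^k)_{11}$ for $k\ge0$, and $\rho$ vanishes off the multiples of $e$.

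First take $V=L$ and let $O$ be a cyclic permutation. Then $\rho(Le)=\gamma$, and $\rho$ vanishes strictly between $0$ and $Le$. So $L$ variables do allow a skip of length $L$, and the constant in Theorem 1 is at least $V$.

Next fix $V\ge2$ and let $O$ be the $(V-1)$-th symmetric power of the plane rotation through $\pi/L$. This is the mechanism of perfect state transfer (Christandl et al., 2004). In the standard orthonormal basis, $(O^k)_{11}=\cos^{V-1}(\pi k/L)$. Then $|\rho(Le)|=\gamma$, while $\rho_w(sLe)\le2^{1-V}$ for $s\in[0.4,0.6]$ once $L\ge15w$. For $\eta<1$ and $\delta\le1/5$, the constant $c$ in the Corollary is therefore at most $2^{1-V}$.

### 4.2 Analysis of Assumption Violations

In each example below, $\rho(Le)\to1$ as $L\to\infty$, while $\rho$ is $O(1/L)$ at all other nonzero offsets in $[-L+1,L-1]^3$. The conclusions of Theorems 1 and 2 both fail.

**The rule varies in space (S2).** Let $V=1$. Cells have no parents, except as follows.

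- Cell $(1,0)$ receives $L$ times cell $(0,0)$ plus $L^2$ times cell $(0,1)$.
- Cell $(1,1)$ receives $L^2$ times cell $(0,1)$.
- For $2\le j<L$, cells $(j,0)$ and $(j,1)$ receive their western neighbors.
- Cell $(L,0)$ receives cell $(L-1,0)$ minus cell $(L-1,1)$.

The masking term cancels at the last step, so $\rho(Le)=L/\sqrt{L^2+2L-1}$. Every intermediate correlation is at most $1/L$.

**The rule varies in time (T2).** Let $V=2$, with a hidden variable $H$, and let all links come from the western neighbor. At time 1, $H$ receives $L$ times $Y$. At times $2,\dots,L-1$, $H$ receives $H$. At time $L$, $Y$ receives $H$. There are no other links. Then $\rho(Le)=L/\sqrt{L^2+L}$, and all intermediate correlations vanish.

**Nonlinear feedback is unrestricted (C1).** Let $V=1$, with levels $z_0=1$ and $z_j=jL^{-3}$ for $0<j<L$. Let $F$ send each number to the cyclic successor of its nearest level, and set $X_t(u)=F(X_{t-1}(u-e_1))+\sigma\varepsilon_t(u)$.

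Along each line parallel to $e$, the nearest level is an ergodic Markov chain, and different lines are independent. As $\sigma\to0$ the chain tends to the cyclic permutation, and its stationary law tends to the uniform one. Thus $\rho(ke)$ tends to the periodic autocorrelation of $(z_j)$. That equals 1 at $k=L$ and is $O(1/L)$ for $0<k<L$. It suffices to choose $\sigma$ small in terms of $L$.

## 5 Methodological Limitations

The proofs use finiteness theorems that supply no numerical constants, so they do not yet give a calibrated statistical test. The results concern population correlations between cell-level variables on an infinite flat grid. They do not cover the sphere, or averages over boxes of growing size.

The trail's width $w$ depends on $\eta$, and we do not know whether this is necessary. Polynomial feedback of bounded degree, as in Burgers' equation, is covered by neither our theorems nor our counterexamples.

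## 6 Discussion

Stencils can generate teleconnections of any length, but stable cascades of bounded size and degree can do so only through straight wave trains. Hidden variables can weaken the trail by a factor exponential in their number. They cannot weaken it by a factor that grows with distance.

This gives CaStLe's assumptions an observable consequence far outside the $3\times3$ window. Suppose that strong correlations occur over ever greater distances with no trail. Then no fixed number of unmeasured local variables can reconcile them with a stable homogeneous cascade. The examples show that both stationarity assumptions are needed for this conclusion, although they were introduced to pool samples.

Nichol et al. (2025) propose learning stencils first and then connecting them across scales. Within the class studied here, the second stage has a guaranteed place to look: the straight space-time segment between the two ends.

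# Appendices

## Appendix A Tameness of Stencil Spectra

### A.1 Cited Results

"Subanalytic" means globally subanalytic. This class includes semialgebraic functions and analytic functions restricted to compact subanalytic sets. A *constructible* function is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. We use four published results.

**F1) Integration** (Cluckers & Miller, 2011, Theorem 1.3). If $f(p,y)$ is constructible and is integrable in $y$ for every $p$, then $\int f(p,y)\,dy$ is constructible.

**F2) Preparation** (Parusiński, 1994; Lion & Rolin, 1997; as stated in Cluckers & Miller, 2011, Theorem 2.4). Given finitely many subanalytic functions $f_i(p,\theta)$ with $\theta\in\mathbb R$, their domain splits into finitely many subanalytic pieces whose fibers over $p$ are points or open intervals. On each piece with interval fibers there is a center $\zeta(p)$, lying outside the fiber, such that

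$$
f_i=a_i(p)\,|\theta-\zeta(p)|^{r_i}\,U_i(\psi),\qquad \psi=\big(b_l(p)\,|\theta-\zeta(p)|^{q_l}\big)_l .
$$

The exponents are rational and $\psi$ is a bounded subanalytic map. Each $U_i$ is analytic and nonvanishing near the closure $\Psi$ of the image of $\psi$.

**F3) Uniform finiteness** (van den Dries et al., 1994; van den Dries, 1998). Constructible functions and their derivatives are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. The finite members of a definable family of sets have bounded cardinality. The members of a definable family of functions of one variable are piecewise monotone, with a bounded number of pieces.

**F4) Turán–Nazarov inequality** (Nazarov, 1993). There is an absolute constant $c_0\ge1$ with the following property. If $p(s)=\sum_{j=1}^m a_je^{i\theta_js}$ with real $\theta_j$, and $F$ is a subset of positive measure of an interval $I$, then

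$$
\sup_I|p|\le(c_0|I|/|F|)^{m-1}\sup_F|p|.
$$

### A.2 The Cross-Spectrum

There are finitely many choices of layer sizes and of the indices of $Y$ and $Z$, so we fix one.

**Lemma 1:** *There are a semialgebraic set $\mathcal P$ and a function $f(p,\omega)$, analytic and $2\pi$-periodic in $\omega\in\mathbb R^n$, whose real and imaginary parts are constructible on $\mathcal P\times[-2\pi,2\pi]^n$. Every cascade has a parameter $p\in\mathcal P$ with*

$$
\rho(x)=\int_{[-\pi,\pi]^n}e^{ix\cdot\omega}f(p,\omega)\,d\omega .
$$

*For this $p$ we have $\int_{[-\pi,\pi]^n}|f|\le1$, and $f\ge0$ if $Y=Z$.*

*Proof.* Write $\omega=(k,\lambda)$. By C2, the matrix $(I-e^{-i\lambda}\hat A^j(k))^{-1}$ is analytic on the torus. It is the transform of an absolutely summable causal filter. Applying this filter to $P^j+\varepsilon^j$, one layer at a time, defines the stationary solution.

By induction on the layers, $Y(x)$ is a constant plus finitely many terms of the form

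$$
\sum_{y_1,\dots,y_m}h(y_1,\dots,y_m)\prod_{l=1}^m\varepsilon_{i_l}(x-y_l),\qquad m\le q^V,\quad h\in\ell^1 .
$$

Each transform $\hat h(\omega_1,\dots,\omega_m)$ is rational in the coefficients of (1) and in the exponentials of the frequency coordinates. Its denominator does not vanish under C2. Indeed, a shift multiplies $\hat h$ by a monomial, and a product of fields takes the tensor product of transforms. Filtering multiplies $\hat h$ by an entry of the inverse matrix above, evaluated at $\omega_1+\dots+\omega_m$.

Take one such term of $Y(x)$, with kernel $h$, and one of $Z(0)$, with kernel $h'$. The moment–cumulant formula writes their covariance as a sum over partitions of all the noise factors. Only partitions with some block meeting both terms contribute. By C3, a block's cumulant vanishes unless its space-time arguments coincide.

Each partition therefore contributes a product of noise cumulants times

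$$
\int \hat h\,\hat h'\,e^{ix\cdot(\omega_1+\dots+\omega_m)} .
$$

The integral is against normalized Haar measure on the subtorus where the frequencies in each block sum to zero.

Parametrize this subtorus by eliminating one frequency from each block. In one block that meets both terms, eliminate a frequency belonging to $Z$. That block retains a free frequency belonging to $Y$, which occurs in $\omega=\omega_1+\dots+\omega_m$ with coefficient one. We may therefore use $\omega$ as a coordinate in its place. Integrating over the other coordinates leaves a function that is analytic and periodic in $\omega$, and constructible by F1.

Sum these contributions and multiply by $(\operatorname{Var}Y\operatorname{Var}Z)^{-1/2}$. The parameter $p$ lists this factor, the noise cumulants up to order $2q^V$, and the coefficients of (1). Condition C2 is semialgebraic, which gives $\mathcal P$. Finally, the spectral density matrix of $(Y,Z)$ is positive semidefinite. Together with the Cauchy–Schwarz inequality, this gives the last two claims. □

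### A.3 Projection onto a Ray

Let $\chi(\omega)=\prod_i(1-|\omega_i|/2\pi)_+$. Its translates by $2\pi\mathbb Z^n$ sum to one, so $\int_{\mathbb R^n}\chi|f|\le1$ for every cascade. Substituting the absolutely convergent Fourier series of $f$ gives $R(\xi)=\int_{\mathbb R^n}e^{i\xi\cdot\omega}\chi f\,d\omega$. Define

$$
G(\theta)=\int_{x\cdot\omega\le\theta}\chi(\omega)f(p,\omega)\,d\omega,\qquad\text{so that}\qquad R(sx)=\int e^{is\theta}\,dG(\theta). \tag{3}
$$

By F1, the real and imaginary parts of $G$ are constructible jointly in $(p,x,\theta)$, with $x$ treated as a real parameter. For a cascade and $x\neq0$, the function $G$ is absolutely continuous and $|G|\le1$. The measure $dG$ is supported in $|\theta|\le2\pi\|x\|_1$.

## Appendix B Proof of Theorem 3

**Lemma 2:** *Let $G(p,\theta)$ be a real constructible function on $\mathcal P'\times\mathbb R$. There are $M$, $K$, and $\kappa\in(0,1/4)$ with the following property. Whenever $|G(p,\cdot)|\le1$, there is a nonempty set $\Theta\subset\mathbb R$ of at most $M$ points such that, for each real $\theta\notin\Theta$, the function $G(p,\cdot)$ extends holomorphically to the disc with center $\theta$ and radius $\kappa\operatorname{dist}(\theta,\Theta)$. The extension is bounded by $K$.*

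*Proof.* We first extend $G$ and then bound the extension.

**Part I:** Apply F2 to the subanalytic functions from which $G$ is built. Let $\Theta$ consist of $0$, the point fibers over $p$, and the finite endpoints of the interval fibers over $p$. There are finitely many pieces, so it suffices to treat one.

Take $\theta\notin\Theta$ in its fiber. Put $\Delta=\operatorname{dist}(\theta,\Theta)$ and $\tau=\Delta/(\theta-\zeta(p))$. The center lies outside the fiber, so $|\tau|\le1$.

Replacing $\theta$ by $\theta+\Delta z$, for real $|z|<1$, multiplies $|\theta-\zeta(p)|$ by $1+\tau z$. Hence

$$
G(p,\theta+\Delta z)=\sum_{m=1}^{N}\gamma_m\,\Phi_m(\psi,\tau,z),\qquad \psi=\psi(p,\theta), \tag{4}
$$

where the real numbers $\gamma_m$ depend on $(p,\theta)$. The $\Phi_m$ are fixed products of the following functions: the powers $(1+\tau z)^{r_i}$, the logarithm $\log(1+\tau z)$, and the functions $U_i$ and $\log|U_i|$ evaluated at $(\psi_l(1+\tau z)^{q_l})_l$.

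The set $\Psi$ is compact. So, for small $\kappa$, all the $\Phi_m$ extend holomorphically to a neighborhood of $\Psi\times[-1,1]\times\{|z|\le3\kappa\}$. This gives the extension.

**Part II:** Let $\mathcal H$ be the family of all functions $H(z)$ given by the right side of (4), with $\gamma\in\mathbb R^N$, $\psi\in\Psi$, and $|\tau|\le1$. We claim that, for some $K$,

$$
\max_{|z|\le\kappa}|H|\le K\max_{-\kappa\le z\le\kappa}|H|\qquad(H\in\mathcal H).
$$

This proves the lemma, because $|G|\le 1$ on the real line.

Suppose the claim fails. Since $\mathcal H$ is closed under real scaling, there are nonconstant $H_k\in\mathcal H$ with $\max_{|z|\le\kappa}|H_k|=1$ that tend to zero uniformly on $[-\kappa,\kappa]$.

The family $\mathcal H$ is subanalytic on $|z|\le3\kappa$. By F3, the $H_k$ take the values $0$ and $1$ at a bounded number of points there. Pass to a subsequence along which these points accumulate only at a finite set.

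On the disc $|z|<3\kappa$ with that set removed, Montel's theorem on omitted values applies. A further subsequence converges locally uniformly, either to a holomorphic function or to $\infty$. The limit vanishes on a real interval, so it is identically zero.

Choose a circle $|z|=r\in(\kappa,3\kappa)$ that avoids the finite set. The maximum principle gives $\max_{|z|\le\kappa}|H_k|\to0$, a contradiction. □

*Proof of Theorem 3.* Apply Lemma 2 to the real and imaginary parts of $G$ in (3), with parameter $(p,x)$. Let $\theta_1<\dots<\theta_m$ be the union of the two resulting sets with $\{\pm2\pi\|x\|_1\}$. Then $m$ is bounded in terms of $d,V,q$. Integration by parts gives

$$
R(sx)=e^{is\theta_m}G(\theta_m)-is\int_{\theta_1}^{\theta_m}e^{is\theta}G(\theta)\,d\theta .
$$

Choose $\alpha\in(0,\pi/6)$ with $\tan2\alpha<\kappa$. Above each interval $[\theta_j,\theta_{j+1}]$, draw the isosceles triangle with base angles $2\alpha$. The discs of Lemma 2 cover this triangle except for its two base vertices. Overlapping discs share a real interval, so their extensions agree. Thus $G$ extends holomorphically over the triangle, apart from those vertices, with modulus at most $2K$.

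By Cauchy's theorem we may replace each base by the other two sides. The vertices contribute nothing because the extension is bounded.

Define $h_j(s)$ as $-is$ times the integral of $e^{is(\theta-\theta_j)}G(\theta)$ over the at most two oriented sides that meet at $\theta_j$. For $j=m$, also add $G(\theta_m)$. These functions are entire and satisfy (2), after padding the sum with zeros.

On such a side, $\theta-\theta_j$ equals $re^{2i\alpha}$ or $re^{i(\pi-2\alpha)}$ with $r\geq0$. For $|\arg s|<\alpha$ we therefore have $\operatorname{Im}\big(s(\theta-\theta_j)\big)\ge|s|\,r\sin\alpha$. It follows that

$$
|h_j(s)|\le1+4K|s|\int_0^\infty e^{-|s|r\sin\alpha}\,dr=1+\frac{4K}{\sin\alpha}.\qquad\square
$$

## Appendix C Proof of Theorem 2

*Proof.* We propagate smallness across one short interval, then along the ray, and finally return to the lattice.

**Part I:** Put $W(s)=R(sx)/(MB)$. By Theorem 3, $W$ has the form (2) with amplitudes bounded by $1/M$. In particular, $|W|\le1$ for $s>0$. Set

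$$
\nu=\frac{\delta}{2b},\qquad r=\frac\delta2\sin\alpha,\qquad D=(c_0/\nu)^M .
$$

The disc of radius $r$ about any $s\ge\delta/2$ lies in the sector. Cut $[\delta/2,b]$ into $J$ equal pieces of length at most $r/(2D)$. The number $J$ depends only on $d,V,q,b,\delta$.

Let $I$ be one piece or the union of two adjacent pieces. Suppose that $|W|\le\epsilon$ on a set $F\subset I$ with $|F|\ge\nu|I|$. We claim that

$$
\sup_I|W|\le(2D+4)\,\epsilon^{\beta_0},\qquad \beta_0=\frac{\log2}{\log 2D}. \tag{5}
$$

We may assume $0<\epsilon\le1$. Replace each amplitude by its Taylor polynomial of degree less than $N$ at the midpoint of $I$, and call the resulting sum $W_N$. Cauchy's estimates give $|W-W_N|\le2(2D)^{-N}$ on $I$.

As $\sigma\to0$, the function $\big((e^{i\sigma s}-1)/i\sigma\big)^ke^{i\theta s}$ tends uniformly on $I$ to $s^ke^{i\theta s}$. So $W_N$ is a uniform limit of exponential sums with at most $MN$ real frequencies. By F4, $\sup_I|W_N|\le D^N\sup_F|W_N|$. Therefore

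$$
\sup_I|W|\le D^N\epsilon+4\cdot2^{-N}.
$$

Choose $N\ge1$ with $(2D)^{-N}<\epsilon\le(2D)^{1-N}$. Then $D^N\epsilon\le2D\cdot2^{-N}$ and $2^{-N}\le\epsilon^{\beta_0}$. This proves (5).

**Part II:** The set $E\cap[\delta/2,b]$ has measure at least $\delta/2$. It therefore fills a fraction at least $\nu$ of some piece, and (5) bounds $W$ on that piece.

Now apply (5) to the union of that piece and a neighbor, taking $F$ to be the piece already controlled. This is allowed because $\nu\le1/2$. After at most $J$ applications in total we reach $s=1$. Since $R(x)=\rho(x)$, we obtain

$$
|\rho(x)|\le C'\Big(\sup_{s\in E}|R(sx)|\Big)^{\beta},\qquad \beta=\beta_0^{\,J},
$$

where $C'$ depends only on $d,V,q,b,\delta$.

**Part III:** For real $t$ and $w\ge1$,

$$
\sum_{k\in\mathbb Z,\ |t-k|>w}\Lambda(t-k)\le\frac{2}{\pi^2}\Big(\frac1{w^2}+\frac1w\Big)\le\frac1w .
$$

So the weights defining $R(\xi)$ put mass at most $n/w$ on points with $\|y-\xi\|>w$. Since $|\rho|\le1$, we get $|R(\xi)|\le\rho_w(\xi)+n/w$. Substituting this into Part II proves the theorem. □

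## Appendix D Proof of Theorem 1

*Proof.* Here $Y=Z$, so $\mu=\chi f\,d\omega$ is a probability measure with $\int e^{iy\cdot\omega}\,d\mu=\rho(y)$ for all $y\in\mathbb Z^n$. Let $\mu^*$ be the largest $\mu$-mass of a slab $\{\theta\le x\cdot\omega\le\theta+\pi\}$. We bound $|\rho(x)|$ by $\mu^*$, and then bound $\mu^*$ by the bridge.

**Part I:** This step follows Basu et al. (2021). By (3), $\rho(x)=\int G'(\theta)\cos\theta\,d\theta$ with $G'\ge0$. By F3, the line splits into at most $M'$ intervals on which $G'$ is monotone, where $M'$ depends only on $d,V,q$.

Cut one such interval at the zeros of the cosine. The integrals over the complete subintervals alternate in sign and are monotone in size. Their sum is therefore at most $\mu^*$ in absolute value. Each of the two end subintervals contributes at most $\mu^*$. Hence $|\rho(x)|\le3M'\mu^*$.

**Part II:** Put $L=\|x\|$ and $m=\lceil L/2\rceil$. For $0\le j<m$, let $y_j$ be a lattice point nearest to $jx/L$.

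The part of a slab inside $[-2\pi,2\pi]^n$ can be cut into at most $N_n=4\lceil4\pi n\rceil^n$ sets $Q$, each of $\ell^1$-diameter at most 1, on each of which $x\cdot\omega$ varies by at most 1. For $\omega,\omega_0\in Q$,

$$
|y_j\cdot(\omega-\omega_0)|\le\frac jL+\frac12\le1 .
$$

Thus $\big|\sum_je^{iy_j\cdot(\omega-\omega_0)}\big|\ge m\cos1\ge m/2$ on $Q$. Squaring and integrating against $\mu$ gives

$$
\frac{m^2}{4}\,\mu(Q)\le\sum_{j,k}|\rho(y_j-y_k)| .
$$

Fix $k$. The points $y_j-y_k$ with $j\ge k$ are distinct, because one of their coordinates equals $\pm(j-k)$. Each lies within distance 1 of $(j-k)x/L$, and hence in $\mathcal B(x)$. Since $\rho$ is even, the double sum is at most $2m\sum_{\mathcal B(x)}|\rho|$.

It follows that $\mu^*\le16N_nL^{-1}\sum_{\mathcal B(x)}|\rho|$. The theorem holds with $C=48M'N_n$. □

## Open Research Section

This work uses no data or software.

## References

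Basu, S., Guo, S., Zhang, R., & Zorin-Kranich, P. (2021). A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.

Binyamini, G., & Novikov, D. (2019). Complex cellular structures. *Annals of Mathematics*, *190*, 145–248.

Christandl, M., Datta, N., Ekert, A., & Landahl, A. J. (2004). Perfect state transfer in quantum spin networks. *Physical Review Letters*, *92*, 187902.

Cluckers, R., Comte, G., Miller, D. J., Rolin, J.-P., & Servi, T. (2018). Integration of oscillatory and subanalytic functions. *Duke Mathematical Journal*, *167*, 1239–1309.

Cluckers, R., & Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, *156*, 311–348. arXiv:0911.4373.

Cluckers, R., & Miller, D. J. (2013). Bounding the decay of oscillatory integrals with a constructible amplitude function and a globally subanalytic phase function. arXiv:1304.6102.

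Hoskins, B. J., & Karoly, D. J. (1981). The steady linear response of a spherical atmosphere to thermal and orographic forcing. *Journal of the Atmospheric Sciences*, *38*, 1179–1196.

Lion, J.-M., & Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, *47*, 859–884.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, *5*(4), 3–66.

Nichol, J. J., Weylandt, M., Fricke, G. M., Moses, M. E., Bull, D., & Swiler, L. P. (2025). Space-time causal discovery in Earth system science: A local stencil learning approach. *Journal of Geophysical Research: Machine Learning and Computation*.

Nichol, J. J., Weylandt, M., Fricke, G. M., Perez-Carrasquilla, J., & Moses, M. E. (2026). M-CaStLe: Uncovering local causal structures in multivariate space-time gridded data. arXiv:2605.00398.

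Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure*, *27*, 661–696.

Rainer, A. (2026). Effective quasianalytic Remez inequalities on tame sets. arXiv:2606.08183.

Roytwarf, N., & Yomdin, Y. (1997). Bernstein classes. *Annales de l'Institut Fourier*, *47*, 825–858.

Tobler, W. R. (1970). A computer movie simulating urban growth in the Detroit region. *Economic Geography*, *46*, 234–240.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

van den Dries, L., Macintyre, A., & Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, *140*, 183–205.

Wallace, J. M., & Gutzler, D. S. (1981). Teleconnections in the geopotential height field during the Northern Hemisphere winter. *Monthly Weather Review*, *109*, 784–812.
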